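# Learning the Reward Function of D2D Channel Selection under Arbitrarily Dependent Fading: A Dichotomy for Open-Loop Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandit strategy of Maghsudi and Stańczak for network-assisted device-to-device (D2D) channel selection requires each of $K$ users to learn its mean throughput uniformly over all joint actions of the others. With $M$ channels, their sampling estimate for this step scales as $M^K$. We study how far it can be reduced in the interference-limited model, at a fixed error tolerance. The direct link is Rayleigh and independent of the interference. The interfering links share a known fading law, with finite moments and a log-concave density in decibels. Their path losses and mutual dependence are arbitrary and unknown.

For open-loop exploration, whose schedule ignores the learner's rewards, we prove a dichotomy. If Krein's integral of the fading law diverges, as for Rayleigh and double Rayleigh fading, polynomially many trials suffice. If it converges, as for triple Rayleigh fading, a sufficiently small tolerance requires $\exp(\Omega(K^{1/3}))$ trials. Under log-normal shadowing this lower bound rises to $\exp(K^{1/2-o(1)})$, and $\exp(O(\sqrt K))$ trials always suffice. If the learner can steer the exploration through the base station's broadcast, $\exp(K^{o(1)})$ trials suffice for all these laws.

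## I. Introduction

### A. Related Works

D2D pairs that reuse vacant cellular channels must choose among them without knowing how strongly they interfere with one another. Maghsudi and Stańczak [1] treat this problem as a multi-player bandit game in which the base station (BS) announces all choices after every trial. Their strategy combines a calibrated forecast of the opponents' actions with a nonparametric regression of the mean reward.

The regression must converge in $L_\infty$ over all joint action profiles [1, Assumption 2]. In the rate discussion [1, Sec. V-C], its samples come from exploration trials, of which each profile receives a share of order $M^{-K}$. We ask how much of this cost is unavoidable.

The mean throughput is a mixture of probabilities that none of several events occurs. Approximate inclusion–exclusion [2], [3] therefore applies, and gives a fixed accuracy from $\exp(O(\sqrt K\log K))$ trials. The lower bounds of that theory concern unrestricted events. They do not decide what happens when every link has a prescribed fading law.

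Up to a sign and a constant, such mixtures are coverage functions. These can be learned in polynomial time if the error is averaged over uniformly random sets [4], or from exact queries if they have a short representation [5]. Neither result gives the uniform guarantee needed here. Diakonikolas, Kane and Ren [6] improve the square-root exponent in the related problem of agnostically learning disjunctions. Their learner has access to the individual events, whereas a D2D user sees only one throughput value per trial.

### B. Our Contribution

We show that, in the model of Section II, the cost of exploration is governed by the Stieltjes moment problem of the fading law.

- We give a necessary and sufficient condition for open-loop exploration to have polynomial cost at every fixed tolerance. When it fails, a small tolerance costs at least $\exp(cK^{1/3})$ trials (Theorem 1).
- For log-normal shadowing and small tolerance, we place the open-loop cost between $\exp(c\sqrt K/\log^4K)$ and $\exp(C\sqrt K)$ (Theorem 2).
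- We show that feedback through the broadcast reduces the cost to $\exp(K^{o(1)})$ (Theorem 3).

Several ingredients are borrowed. The moment criteria of Carleman and Krein, their equivalence for regular tails, and the indeterminacy of the log-normal law are classical [7]–[9]. We use Ingham's product of sinc functions [10] and the Laplace representation of throughput [11]. Matching small samples while masking large ones is an idea of Balkanski, Rubinstein and Singer [12]. The feedback strategy combines Bazzi's sandwiching inequality [13], greedy basis selection [14], and the determinant potential of linear bandits [15].

### C. Paper Structure

Section II states the model, and Section III reduces it to Laplace transforms. Sections IV and V treat open-loop and network-assisted exploration. Section VI lists what remains open. The longer proofs are in Section VII.

## II. System Model and Problem Formulation

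### A. System Model

There are $K$ users and $M\ge2$ channels. We fix one user, the *learner*, and one channel. The other $n=K-1$ users are *interferers*. The power received from interferer $l$, divided by the noise power, is
$$X_l=g_lZ_l .$$
Here $g_l\ge0$ is a constant path gain, and the fading $Z_l$ has law $F$.

An *environment* consists of the gains and a joint law of $(Z_1,\dots,Z_n)$ whose marginals all equal $F$. The dependence is unrestricted, since links may share obstacles and scatterers.

**Assumption 1.** For $Z\sim F$, the variable $\log Z$ has a log-concave density, all moments of $Z$ are finite, and $\mathrm EZ=1$.

The assumption holds for Rayleigh, Nakagami, Weibull and log-normal fading, and for independent products of these. We write $p$ for the density of $Z$ and $\bar F(x)=\Pr[Z>x]$. A hat denotes the Laplace transform, so that $\hat F(z)=\mathrm Ee^{-zZ}$.

### B. Transmission Model

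We use the non-orthogonal access model of [1]. If the interferers in $S$ share the channel with the learner, its reward is
$$R=\log(1+\sigma Q),\qquad Q=\frac{I\,H_0}{1+X(S)},\qquad X(S)=\sum_{l\in S}X_l .$$
The availability indicator $I$ is Bernoulli with parameter $\theta>0$. The direct-link fading $H_0$ is exponential with mean one, and $\sigma>0$ is the mean signal-to-noise ratio. The variables $I$, $H_0$ and the vector $(Z_l)$ are independent, and are drawn afresh in each trial.

The learner knows $F$, $\sigma$ and $\theta$. In each trial it observes only $S$ and $R$. The regression function of [1] is $f(S)=\mathrm ER$.

### C. Problem Formulation

A strategy *learns with tolerance* $\varepsilon$ if, in every environment, its output $\tilde f$ satisfies
$$\Pr\Big[\max_S|\tilde f(S)-f(S)|\le\varepsilon\Big]\ge\tfrac23 .$$

A strategy is *open-loop* if the sequence of sets is drawn in advance, from a law that does not depend on the environment. Central coordination is allowed. The uniform sampling behind the rate estimate of [1] is open-loop: each interferer joins the channel independently with probability $1/M$.

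A *network-assisted* strategy lets the learner choose each set from its past rewards. The broadcast in [1] makes this possible if the interferers follow the protocol. The learner spells out the next set in $n$ trials through its own channel choices, which the BS announces. This multiplies the number of trials by $K$.

Let $N_{\rm open}(K,\varepsilon)$ and $N_{\rm net}(K,\varepsilon)$ be the smallest numbers of trials in the two classes. Computation is not counted. Throughout, $K$ is sufficiently large. Positive constants $c,C$ may depend on $F,\sigma,\theta,\varepsilon$, but not on $K$ or the environment.

## III. Laplace-Transform Model of the Regression Problem

Put $L_S(z)=\mathrm Ee^{-zX(S)}$.

**Lemma 1.** *We have $\Pr[Q>z]=\theta e^{-z}L_S(z)$ and*
$$f(S)=\int_0^\infty\frac{\theta\sigma e^{-z}}{1+\sigma z}\,L_S(z)\,dz. \tag{1}$$

*Proof.* Condition on $X(S)$, and then integrate the tail of $Q$. ∎

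For fixed $z$, one trial thus gives a bounded unbiased estimate of $L_S(z)$. Since $L_S$ is monotone with values in $[0,1]$, a finite quadrature rule approximates (1) uniformly over all $S$ and all environments. For upper bounds it therefore suffices to fix $z>0$ and estimate every $L_S(z)$ to an arbitrary fixed tolerance, with probability tending to one.

Given $X=(X_l)$, let a random set $Y$ contain each $l$ independently with probability $1-e^{-zX_l}$. Define
$$A_S=|Y\cap S|,\qquad \chi_S=\mathbb I\{A_S=0\},\qquad \gamma_l=\min\{1,zg_l\},\qquad \Gamma(S)=\sum_{l\in S}\gamma_l .$$
Then $L_S(z)=\mathrm E\chi_S$ and $\chi_S\chi_T=\chi_{S\cup T}$.

**Lemma 2.**

*(a) There is a constant $\Gamma_0$ with the following property. From estimates of all $L_{\{l\}}(z)$ within $1/n$, one can compute a family of sets, called* light, *such that $\Gamma(S)\le\Gamma_0$ for light $S$ and $L_S(z)\le\varepsilon$ for all other $S$.*

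*(b) With $W_S=\sum_{l\in S}\gamma_l(1+Z_l)$, we have $\mathrm E[y^{A_S}\mid X]\le e^{(y-1)W_S}$ for $y\ge1$.*

The proof is in Appendix A. The lower bounds of Theorems 1 and 2 both rest on the next lemma.

**Lemma 3.** *Consider two environments $\mathbb P^\pm$ on at most $n/2$ interferers, with gains at most $1$. Suppose that their mean rewards on the set of all these interferers differ by more than $2\varepsilon$, and that*
$$|L_T^+(z)-L_T^-(z)|\le e^{z/2-d}\quad\text{whenever } |T|\le d \text{ or } z\le n^{-2}. \tag{2}$$
*Then $N_{\rm open}(K,\varepsilon)\ge e^{cd}/(15n^2)$.*

The proof is in Appendix B.

## IV. Open-Loop Exploration

### A. The Dichotomy

Define Krein's integral of the tail by
$$\mathcal J(F)=\int_1^\infty\frac{-\log\bar F(x)}{x^{3/2}}\,dx\in(0,\infty].$$

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\mathcal J(F)=\infty$, then $N_{\rm open}(K,\varepsilon)\le K^C$ for every fixed $\varepsilon>0$. This is achieved when each interferer joins the channel independently with probability $1/K$.*

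*(b) If $\mathcal J(F)<\infty$, then $N_{\rm open}(K,\varepsilon)\ge\exp(cK^{1/3})$ for all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $F,\sigma,\theta$.*

The proof is in Appendix C.

### B. Log-Normal Shadowing

**Theorem 2.** *Let Assumption 1 hold.*

*(a) For every fixed $\varepsilon>0$, $N_{\rm open}(K,\varepsilon)\le\exp(C\sqrt K)$. This is achieved when each interferer joins independently with a probability of order $K^{-1/2}$.*

*(b) If $-\log\bar F(x)=O(\log^2x)$ as $x\to\infty$, then*
$$N_{\rm open}(K,\varepsilon)\ge\exp\big(c\sqrt K/\log^4K\big)$$
*for all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $F,\sigma,\theta$.*

The proof is in Appendix D.

### C. Some Notes on Standard Fading Laws

A product of $j$ independent unit exponentials satisfies $e^{-jx^{1/j}}\le\bar F(x)\le je^{-x^{1/j}}$. Its Krein integral therefore diverges exactly when $j\le2$. For a small fixed tolerance we obtain the following table.

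| Fading of the interfering links | Open-loop trials |
|---|---|
| Rayleigh, Nakagami, double Rayleigh | $K^{O(1)}$ |
| Cascaded Rayleigh, three or more factors | between $\exp(cK^{1/3})$ and $\exp(C\sqrt K)$ |
| Log-normal, with or without a Rayleigh factor | $\exp(K^{1/2-o(1)})$ |

The hard environments in both theorems use only gains between $1/K$ and $K^2$.

**Remark 1.** For fixed $M$, uniform sampling remains exponential even under independent Rayleigh fading, if the gains are unrestricted. Let $g_1\in\{0,1\}$ and $g_l=\Lambda$ for $l\ge2$. The two values of $f(\{1\})$ differ by a constant. For $T\not\subseteq\{1\}$, the two laws of $X(T)/\Lambda$ merge in total variation as $\Lambda\to\infty$, because translation is continuous in $L_1$. A small tolerance thus needs at least $\frac13(1-1/M)^{-(K-2)}$ uniform trials.

## V. Network-Assisted Exploration

### A. Selection Strategy

Let $q_S=1/A_S$ if $A_S\ge1$, and $q_S=0$ otherwise. Given a list $S_1,\dots,S_m$ and a vector $a\in\mathbb R^m$, put
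$$P_{S,a}=1-A_S\sum_ia_iq_{S_i},\qquad U(S,a)=\mathrm EP_{S,a}^2,\qquad V(S,a)=\mathrm E\big[A_SP_{S,a}^2\big].$$
Since $P_{S,a}=1$ when $A_S=0$, we have $(1-A_S)P_{S,a}^2\le\chi_S\le P_{S,a}^2$. Hence
$$U(S,a)-V(S,a)\le L_S(z)\le U(S,a). \tag{3}$$
A small value of $V$ certifies an estimate for $S$, even if $S$ has never been played.

**Algorithm 1** (for fixed $z$).

1. Find the light sets of Lemma 2. Start with an empty list.
2. Estimate $U(S,a)$ and $V(S,a)$ within $\varepsilon/4$, simultaneously for all $S$ and all $\|a\|_2\le1$.
3. If some light $S$ has estimated $V(S,a)>\varepsilon/2$ for all such $a$, append $S$ to the list and return to Step 2.
4. For each light $S$, output the estimate of $U(S,a)$ at an $a$ whose estimated $V$ is at most $\varepsilon/2$. For all other $S$, output $0$.

### B. Convergence

**Theorem 3.** *Let Assumption 1 hold, and define $t_K$ by $\bar F(t_K)=K^{-7}$. For every fixed $\varepsilon>0$,*
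$$N_{\rm net}(K,\varepsilon)\le\exp\big(C(t_K+\log K)\log K\big)=\exp\big(K^{o(1)}\big).$$

The proof, including the implementation of Step 2, is in Appendix E. For cascaded Rayleigh fading the bound is quasi-polynomial.

## VI. Conclusion and Remarks

With open-loop exploration, the $M^K$ cost of the regression in [1] can be made polynomial exactly when Krein's integral diverges. Under log-normal shadowing it can be reduced to $\exp(K^{1/2-o(1)})$ and no further, unless the exploration responds to the learner's rewards.

The lower bounds concern uniform regression under worst-case dependence between links. They make no claim about jointly Gaussian shadowing, about samples collected during exploitation, or about reaching correlated equilibria without regression. The exponent in Theorem 1(a) comes from a compactness argument and is not explicit. We have not determined the exact exponent for cascaded Rayleigh fading, or whether $N_{\rm net}$ is always polynomial.

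## VII. Appendix

A log-concave density has a nondecreasing hazard rate. Hence $\eta(x)=xp(x)/\bar F(x)$ is nondecreasing wherever $\bar F>0$. Since $\mathrm EZ=1$, the point $1$ is interior to the support. So $\eta(1)>0$, and
$$p(x)\ge\eta(1)\,\bar F(x)/x\qquad(x\ge1). \tag{4}$$

### A. Proof of Lemma 2

Let $u_l=1-e^{-zg_lZ_l}$. By concavity,
$$\gamma_l(1-e^{-Z_l})\le u_l\le\gamma_l(1+Z_l),\qquad \mathrm Eu_l\le\gamma_l .$$
Part (b) follows from $\mathrm E[y^{A_S}\mid X]=\prod_{l\in S}(1+(y-1)u_l)$.

For (a), put $b(S)=\sum_{l\in S}(1-L_{\{l\}}(z))$. Then $(1-\hat F(1))\Gamma(S)\le b(S)\le\Gamma(S)$. Jensen's inequality with weights $\gamma_l/\Gamma(S)$ gives
$$L_S(z)\le\mathrm Ee^{-\sum_{l\in S}\gamma_lZ_l}\le\hat F(\Gamma(S))\le\hat F(b(S)).$$
Choose $\beta$ with $\hat F(\beta)\le\varepsilon$, and call $S$ light if the estimate of $b(S)$ is at most $\beta+1$. That estimate is within $1$ of $b(S)$, so $\Gamma_0=(\beta+2)/(1-\hat F(1))$ works. ∎

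### B. Proof of Lemma 3

Place the given interferers on a uniformly random set $D$ of positions. Give every other interferer gain $n^2$ and independent fading. For a fixed set $T$, the two tails of $Q$ differ by $\theta\Delta(z)$, where
$$\Delta(z)=e^{-z}\,\hat F(n^2z)^{|T\setminus D|}\,\big(L^+_{T\cap D}(z)-L^-_{T\cap D}(z)\big).$$

By Hoeffding's inequality for sampling without replacement, with probability at least $1-e^{-d/8}$ we have $|T|\le d$ or $|T\setminus D|\ge d/4$. In either case
$$|\Delta(z)|\le e^{-z/2-c_1d},\qquad c_1=\min\{1,-\tfrac14\log\hat F(1)\}.$$
Indeed, (2) applies unless $|T|>d$ and $z>n^{-2}$, and then the middle factor of $\Delta$ is at most $\hat F(1)^{d/4}$.

Thus $\|\Delta\|_1\le2e^{-c_1d}$ on $(0,\infty)$. Moreover, $\Delta$ is a difference of two functions of the form $\mathrm Ee^{-z(1+X(T))}$, so $\|\Delta''\|_1\le2(1+\mathrm EX(T))\le4n^3$. Comparing $\Delta'$ with a difference quotient of step $h$ gives
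$$\|\Delta'\|_1\le2\|\Delta\|_1/h+h\|\Delta''\|_1 .$$
Optimizing over $h$, the two laws of $Q$ have total variation distance at most $\frac12\|\Delta'\|_1\le4n^{3/2}e^{-c_1d/2}$.

An open-loop schedule is independent of $D$, and the observations are independent given the schedule. Averaged over the placement, the distance between the two transcripts of $N$ trials is therefore at most
$$N\big(e^{-d/8}+4n^{3/2}e^{-c_1d/2}\big).$$
A successful learner distinguishes the two environments through $\tilde f(D)$. The distance is thus at least $1/3$ for every placement, and the lemma follows. ∎

### C. Proof of Theorem 1

**Part (a).** Write $\|Z\|_j=(\mathrm EZ^j)^{1/j}$. Carleman's theorem [7] states that the law of a nonnegative variable $A$ is determined by its moments, among laws on $[0,\infty)$, if $\sum_j\|A\|_j^{-1/2}=\infty$.

*Step 1: $Z$ satisfies Carleman's condition.* This is clear if $Z$ is bounded. Otherwise $\eta(x)\to\infty$, because all moments are finite. Let $y_j=\inf\{x\ge1:\eta(x)\ge2j\}$. Then $\bar F(x)\le(y_j/x)^{2j}$ for $x\ge y_j$, which gives $\|Z\|_j\le2y_j$. By Fubini's theorem,
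$$\sum_jy_j^{-1/2}\ge\frac12\int_1^\infty\frac{\eta(x)/2-1}{x^{3/2}}\,dx,\qquad \mathcal J(F)=-2\log\bar F(1)+2\int_1^\infty\frac{\eta(x)}{x^{3/2}}\,dx .$$
Hence $\sum_j\|Z\|_j^{-1/2}=\infty$.

*Step 2: finitely many moments suffice.* Let $S$ be light. Lemma 2(b) gives $\mathrm Ee^{A_S-2W_S}\le1$, so $\|(A_S-2W_S)^+\|_j\le j$. By Minkowski's inequality,
$$\|A_S\|_j\le B_j:=j+2\Gamma_0(1+\|Z\|_j).$$
We claim that $\sum_jB_j^{-1/2}=\infty$. If $\|Z\|_j\le j$ infinitely often, the partial sums at those indices are at least $c\sqrt j$. Otherwise $B_j\le C\|Z\|_j$ eventually, and Step 1 applies.

Let $\mathcal A$ be the set of laws on the nonnegative integers with $\|A\|_j\le B_j$ for all $j$. It is weakly compact. The mass at zero and all moments are continuous on it, by uniform integrability.

Hence there are constants $d\ge1$ and $\delta\in(0,1]$ with the following property. If two laws in $\mathcal A$ have binomial moments $\mathrm E\binom Aj$ within $2\delta$ for all $j\le d$, then their masses at zero are within $\varepsilon$. Otherwise a subsequential limit would give two different laws with equal moments, contradicting Carleman's theorem.

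*Step 3: estimation.* We have
$$\mathrm E\binom{A_S}j=\sum_{T\subseteq S,\,|T|=j}\ \sum_{T'\subseteq T}(-1)^{|T'|}L_{T'}(z).$$
It suffices to know $L_{T'}(z)$ within $\delta(2n)^{-d}$ for $|T'|\le d$. Each such set is played with probability at least $K^{-d}/e$, so $K^C$ trials achieve this with probability tending to one.

For light $S$, output the mass at zero of any law in $\mathcal A$ whose first $d$ binomial moments are within $\delta$ of the estimates. For all other $S$, output $0$.

**Part (b).** *Step 1: a perturbation of the density.* Let
$$\Omega(t)=\log\frac{1+t^2}{\bar F(1+t^2)} .$$
This function is nonnegative and nondecreasing. Since $\mathcal J(F)<\infty$, we have $\int_1^\infty\Omega(t)t^{-2}dt<\infty$. Consequently
$$\alpha=\sum_{j\ge0}e\,2^{-j}\lceil\Omega(2^{j+1})\rceil<\infty .$$

For each $j\ge0$, take $\lceil\Omega(2^{j+1})\rceil$ variables uniform on $[-e2^{-j},e2^{-j}]$, all independent. Let $\xi$ be $\alpha+1$ plus their total, so that $1\le\xi\le2\alpha+1$.

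Then $\mathrm E\sin(\xi t)$ equals $\sin((\alpha+1)t)$ times a product of sinc factors. For $t\in[2^j,2^{j+1}]$, each factor of level $j$ has modulus at most $1/e$. Hence $|\mathrm E\sin(\xi t)|\le e^{-\Omega(t)}$ for $t\ge1$. By (4), for a small constant $\kappa>0$, the function
$$\psi(x)=\kappa\,\mathrm E\sin\big(\xi\sqrt{x-1}\big)\,\mathbb I\{x\ge1\}$$
satisfies $|\psi|\le p$. Its Laplace transform is
$$\hat\psi(v)=\tfrac12\kappa\sqrt\pi\,e^{-v}v^{-3/2}\,\mathrm E\big[\xi e^{-\xi^2/(4v)}\big],\qquad\text{so}\qquad 0<\hat\psi(v)\le Ce^{-1/(8v)} . \tag{5}$$
Letting $v\to0$ gives $\int\psi=0$. Thus $p\pm\psi$ are probability densities.

*Step 2: two environments.* Take $s=\lfloor n/2\rfloor$ interferers of gain $1/s$. Under $\mathbb P^\pm$, with probability $1/2$ all $Z_l$ coincide and have density $p\pm\psi$. Otherwise they are independent with density $p\mp\psi$. Every marginal equals $F$.

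For $|T|=a\ge1$,
$$L_T^+(z)-L_T^-(z)=\hat\psi(az/s)-\tfrac12\big[(\hat F+\hat\psi)^a-(\hat F-\hat\psi)^a\big](z/s).$$
The second term has modulus at most $a\hat\psi(z/s)$. For $a=s$, the difference therefore tends to $\hat\psi(z)>0$ as $n\to\infty$. By (1) and dominated convergence, the mean rewards differ by at least a positive constant.

By (5), the difference is always at most $Cne^{-s/(8az)}$ in modulus. If $a\le n^{1/3}$, then
$$\frac z2+\frac s{8az}\ge\frac12\sqrt{s/a}\ge\frac13n^{1/3}.$$
If $z\le n^{-2}$, then $s/(8az)\ge n^2/8$. Hence (2) holds with $d=n^{1/3}/4$, and Lemma 3 applies. ∎

### D. Proof of Theorem 2

**Part (a).** Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d=\lceil C\sqrt n\rceil$, and write
$$\frac{\mathsf T_d(e^{1/n}u)}{\mathsf T_d(e^{1/n})}=\sum_{j=0}^db_ju^j .$$
At $u=e^{-A_S/n}$ this equals $1$ if $A_S=0$. Otherwise its modulus is at most $2(1+\sqrt{2/n})^{-d}\le\varepsilon/2$. The Chebyshev recurrence gives $\sum_j|b_j|\le2\cdot3^d$.

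It therefore suffices to estimate, within $\varepsilon3^{-d}/4$, the numbers
$$\mathrm Ee^{-jA_S/n}=\sum_{T\subseteq S}\alpha_j^{|T|}(1-\alpha_j)^{|S|-|T|}L_T(z),\qquad\alpha_j=1-e^{-j/n}\le d/n .$$
Let each interferer join independently with probability $d/n$. The weight of $T$ in this sum is at most $(1-d/n)^{-n}\le e^{2d}$ times the probability that $T$ is played. Importance weighting, Hoeffding's inequality and a union bound over $(S,j)$ show that $e^{O(d)}$ trials suffice.

**Part (b).** We use one *anchor* interferer of gain $1$ and $s=\lfloor n/2\rfloor-1$ *weak* interferers of gain $1/s$. We perturb the dependence between the anchor and a common level of the weak interferers. We then cancel the effect on all small sets by adding very rare bursts.

Set
$$r=\lceil C_1\log^2n\rceil,\qquad\tau=r^4/s,\qquad d=\big\lfloor(8e^2B\tau)^{-1/2}\big\rfloor,$$
where the constants $B$ and $C_1$ are fixed below. Then $d=\Theta(\sqrt n/\log^4n)$, $r\le d$ and $d\tau\le1$.

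*Step 1: three ingredients.* Let $\varphi(u)=\exp(-1/((u-1)(2-u)))$ on $(1,2)$, and $\varphi=0$ elsewhere. This bump satisfies the standard bound $\|\varphi^{(i)}\|_\infty\le C^{i+1}(i!)^2$. For a small positive multiple $\rho$ of $\varphi'$ and a constant $B\ge1$, we get
$$\|\rho^{(i)}\|_\infty\le B^i(2i)!\quad(i\ge0),\qquad\int\rho=0,\qquad\hat\rho(z)>0\quad(z>0).$$

Next, define the signed measure
$$\psi=\delta_0-\sum_{k=1}^r\ell_k\delta_{k^4},\qquad\ell_k=\prod_{1\le j\le r,\ j\ne k}\frac{j^4}{j^4-k^4}.$$
By Lagrange interpolation, $\psi$ annihilates polynomials of degree below $r$. Moreover,
$$|\ell_k|=\frac{2(r!)^2}{(r-k)!\,(r+k)!}\prod_{j\ne k}\frac{j^2}{j^2+k^2}\le4\cdot2^{-k},$$
so $\psi$ has total variation at most $5$. The remainder formula for interpolating $e^{-zx}$ gives $\hat\psi(z)>0$ for $z>0$. For $z\ge3$ we have $\hat\psi(z)\ge1-4e^{-z}\ge\frac12$.

Finally, V. A. Markov's inequality [16] implies the following. If a polynomial of degree at most $d$ is bounded by $1$ on $[0,1]$, then its coefficient of $v^j$ has modulus at most $(2d)^{2j}/(2j)!$. By the Hahn–Banach theorem, there are signed measures $\lambda_0,\dots,\lambda_d$ on $[0,1]$ with
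$$\int v^i\,d\lambda_j=\mathbb I\{i=j\}\quad(i\le d),\qquad\|\lambda_j\|\le\frac{(2d)^{2j}}{(2j)!}. \tag{6}$$

*Step 2: corrections for the anchor.* Let $\Theta_j$ be a sum of $j$ independent uniform variables on $[0,1]$, and let $\partial$ denote differentiation. For $j\le d$ define
$$\rho_j(u)=\int(x/s)^j\,\mathrm E\big[((1+\partial)^j\rho)(u-x\Theta_j/s)\big]\,\psi(dx).$$
Each $\rho_j$ is supported in $[1,3]$ and has integral zero. With $w=z/(1+z)$,
$$w^j\hat\rho_j(z)=\hat\rho(z)\int(1-e^{-zx/s})^j\,\psi(dx). \tag{7}$$

Let $J=\max\{j,r\}$. We claim that $\|\rho_j\|_\infty\le5(2eB\tau)^J(2J)!$. For $j\ge r$ this is immediate, since $x/s\le\tau$ on the support of $\psi$.

For $j<r$, expand the integrand in $x$ through degree $r-1$. The polynomial part is annihilated by $\psi$. The remainder is at most
$$\tau^r\,\frac{j^{\,r-j}}{(r-j)!}\,2^jB^r(2r)!,$$
and $j^{r-j}/(r-j)!\le e^j$. This proves the claim.

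The bound in (6) increases with $j$ for $j\le d$. Therefore
$$\|\lambda_j\|\,\|\rho_j\|_\infty\le5(8eBd^2\tau)^J\le5e^{-r}. \tag{8}$$

*Step 3: exact cancellation.* Let the variables $U_l$ be independent and uniform on $[1,2]$. Define two signed measures on fading vectors.

- Under $\Sigma_1$, the anchor has density $\rho$. Independently, $x$ is weighted by $\psi$, and each weak interferer has $Z_l=U_l+x$.
- $\Sigma_2$ is a sum over $j\le d$. In term $j$, the anchor has density $\rho_j$. Independently, $v$ is weighted by $\lambda_j$, and each weak interferer has $Z_l=U_l+s\zeta_lH_l$. Here the $\zeta_l$ are Bernoulli with parameter $v$ and the $H_l$ are unit exponentials, all independent given $v$.

Put $\Sigma=\Sigma_1-\Sigma_2$ and $\Phi_T(z)=\int e^{-zX(T)}d\Sigma$. If $T$ omits the anchor, then $\Phi_T=0$, because $\rho$ and all $\rho_j$ have integral zero. If $T$ contains the anchor and $a$ weak interferers, then
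$$\Phi_T(z)=\big(\mathrm Ee^{-zU_1/s}\big)^a\sum_{i=0}^a(-1)^i\binom ai\Big[\hat\rho(z)\!\int(1-e^{-zx/s})^id\psi-w^i\sum_{j\le d}\hat\rho_j(z)\!\int v^id\lambda_j\Big].$$

By (6) and (7), the bracket vanishes for $i\le d$. Thus $\Phi_T=0$ for $|T|\le d$. In particular, all one-dimensional marginals of $\Sigma$ vanish.

For $i>d$, the bracket has modulus at most $6z^i$, by (8). Hence, for $z\le n^{-2}$ and every $T$,
$$|\Phi_T(z)|\le6\sum_{i>d}n^{-i}\le e^{-d}.$$

*Step 4: restoring the marginals.* Define a positive measure $\bar\Sigma\ge|\Sigma|$ by replacing $\rho,\psi,\rho_j,\lambda_j$ with their absolute values in $\Sigma_1+\Sigma_2$. By (4) and the tail hypothesis,
$$p(x)\ge\exp(-C\log^2(2x))\qquad(x\ge1).$$
We compare the marginals of $\bar\Sigma$ with this bound.

- The anchor's density is bounded by a constant and supported in $[1,3]$.
- From $\Sigma_1$, a weak interferer has density at most $4\cdot2^{-k}$ on $[k^4+1,k^4+2]$ for $0\le k\le r$, and zero elsewhere. This is at most a constant multiple of $p$.
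- From $\Sigma_2$, it has density at most $20ne^{-r}e^{-(x-1)/s}$ on $x\ge1$, by (8). For large $C_1$ this is at most $p(x)$. For $x\le n^2$ use the factor $e^{-r}$, and for $x>n^2$ use $(x-1)/s\ge\sqrt x$.

So, for a constant $\kappa\in(0,\frac12]$, every marginal $\mu_l$ of $\kappa\bar\Sigma$ is at most $F/2$. Let $\mu$ be their common mass, and set
$$\mathbb P^\pm=\kappa\bar\Sigma\pm\kappa\Sigma+(1-\mu)\bigotimes_l\frac{F-\mu_l}{1-\mu}.$$
These are probability laws with all marginals equal to $F$. Since $L_T^+-L_T^-=2\kappa\Phi_T$, condition (2) holds.

*Step 5: the gap.* On the set of all $s+1$ interferers, the transform of $\Sigma_1$ is at least $e^{-2z}\hat\rho(z)\hat\psi(z)$. This is nonnegative, and it is at least $\frac12e^{-2z}\hat\rho(z)$ for $z\ge3$. The transform of $\Sigma_2$ is uniformly $o(1)$, by (8). By (1), the mean rewards differ by at least a positive constant. Lemma 3 completes the proof. ∎

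### E. Proof of Theorem 3

If all estimates are accurate, the output of Algorithm 1 is within $\varepsilon$, by (3) and Lemma 2. It remains to bound the cost of a pass through Step 2 and the number of passes.

*Step 1: cost of a pass.* We have
$$q_S=\sum_{k=0}^{|S|-1}\frac1{|S|-k}\Big(\binom{|S|}k^{-1}\sum_{T\subseteq S,\,|T|=k}\chi_T-\chi_S\Big). \tag{9}$$
Both sides vanish if $A_S=0$. Otherwise, $A_S$ times the $k$th term is the probability that a random ordering of $S$ first meets $Y$ at position $k+1$, and these probabilities sum to one. The coefficients in (9) have total modulus at most $2n$.

The quantities $U$ and $V$ are expectations of polynomials of degree at most two in the $q_{S_i}$ and at most three in the $1-\chi_{\{l\}}$. Their coefficients have total modulus at most $n(1+nm)^2$. The number of monomials is polynomial in $n$ and $m$, and the same monomials serve every $(S,a)$.

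By (9), each monomial is a known combination of functions $\chi_T$ with total weight at most $32n^2$. Playing $T$ with probability proportional to its weight gives an unbiased estimate bounded by $O(n^2)$. A pass with failure probability $\delta$ therefore takes $\mathrm{poly}(n,m)\log(2/\delta)$ trials.

*Step 2: a low-dimensional approximation.* Let $G$ be the event $\max_lZ_l\le t_K$, so that $\Pr[G^c]\le n^{-6}$. Put $d=\lceil C(t_K+\log K)\rceil$. Let $\mathcal H$ be the span of the variables $\mathbb I_G\chi_T$ with $|T|<d$. Its dimension is at most $D=K^d$.

Bonferroni's inequalities give
$$\Big|\chi_T-\sum_{j<d}(-1)^j\binom{A_T}j\Big|\le\binom{A_T}d\le2^{-d}3^{A_T}.$$
If $T$ is contained in a light set, Lemma 2(b) then shows that, in $L_2$,
$$\operatorname{dist}(\chi_T,\mathcal H)^2\le n^{-6}+4^{-d}e^{8\Gamma_0(1+t_K)}\le2n^{-6}.$$
Put $\lambda=\varepsilon/(4n^3)$. By (9), every light $S$ satisfies $\operatorname{dist}(q_S,\mathcal H)^2\le8n^{-4}\le\lambda/4$.

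*Step 3: number of passes.* When $S$ is appended, every $\|a\|_2\le1$ satisfies
$$\frac\varepsilon4<V(S,a)=\mathrm E\Big[A_S^3\Big(q_S-\sum_ia_iq_{S_i}\Big)^2\Big]\le n^3\Big\|q_S-\sum_ia_iq_{S_i}\Big\|_2^2 .$$
Hence
$$\min_{a\in\mathbb R^m}\Big\{\Big\|q_S-\sum_ia_iq_{S_i}\Big\|_2^2+\lambda\|a\|_2^2\Big\}\ge\lambda .$$

Let $\mathbf G_m$ be the Gram matrix of $q_{S_1},\dots,q_{S_m}$. By the Schur complement formula, appending $S$ multiplies $\det(\mathbf I+\mathbf G_m/\lambda)$ by one plus this minimum divided by $\lambda$. The determinant is therefore at least $2^m$.

On the other hand, projecting onto $\mathcal H$ and its complement splits $\mathbf G_m$ into two positive semidefinite matrices. One has rank at most $D$ and trace at most $m$. The other has trace at most $m\lambda/4$. Thus
$$m\log2\le D\log(1+m/\lambda)+m/4 .$$
Since $\log(1+x)\le\sqrt x$, we get $m\le6D^2/\lambda$.

Stop the algorithm if the list exceeds this length, and take $\delta=\lambda/(nD^2)$. The total failure probability tends to zero. The number of trials, including signalling, is polynomial in $n$ and $D$, which gives the stated bound. Finally, $t_K=K^{o(1)}$, because all moments of $Z$ are finite. ∎
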